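\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{A Three-Block Proof of the Berry--Esseen Bound\\ for Riemann--Lebesgue Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Berry--Esseen theorem of Qin and Huang for the Riemann--Lebesgue Forest (RLF). The idea is to cut the sample into three blocks. Any pair of observations misses one block, so the quadratic part of the forest is a sum of three pieces, each independent of a third of the data. A union bound then replaces the Stein-type concentration inequality on which the existing proof depends. The only results we quote are the classical Berry--Esseen inequality for i.i.d.\ sums and the Hoeffding decomposition. The bound obtained is stronger than the original: two terms disappear, $(k/n)^{1/3}$ becomes $(k/n)^{1/2}$, four moments replace six, and the constants are explicit. We also derive the variance reduction theorem for Lebesgue cuttings from a classical one-line inequality.
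\end{abstract}

\section{Introduction}

A random forest \cite{Breiman} averages many randomized trees. If each of $N$ trees is grown on $k$ of the $n$ observations, the prediction at a fixed point is an incomplete U-statistic with a random kernel, and its normal approximation yields confidence intervals \cite{MH}. Qin and Huang \cite{QH} introduced RLF, a forest whose trees may split on the response as well as on the features. They give two theorems about it in their main text. One compares the two kinds of split. The other, which is their principal technical result and our subject, bounds the distance between the forest and a normal law.

Several layers of work lie beneath that bound. Chen and Shao \cite{CS} proved a randomized concentration inequality for nonlinear statistics by Stein's method. Building on this, Peng, Coleman and Mentch \cite{PCM} treated U-statistics of growing order, both complete and Bernoulli sampled. Qin and Huang quote the Bernoulli bound and transfer it to a fixed number of trees by two perturbation arguments. Another approach, due to Chen and Kato \cite{CK} and extended to random kernels in \cite{SCK}, conditions on the data to separate the subsampling noise from the complete U-statistic. Leung \cite{Leung} used it to sharpen the rates for Bernoulli sampling, again quoting \cite{CS,PCM} for the complete statistic.

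The common difficulty is the following. The standardized complete statistic is $W+\Delta$, where $W$ is an i.i.d.\ sum and $\E\Delta^2$ is of order $\delta^2$. One needs
\begin{equation}\label{goal}
P(|W-z|\le|\Delta|)
\end{equation}
to be of order $\delta$, up to the other error terms. This would be immediate if $\Delta$ were independent of $W$. Without independence, Chebyshev's inequality gives only $\delta^{2/3}$, and for general symmetric statistics that exponent cannot be improved \cite[Example 1]{BJZ}. In this paper we observe that independence from one third of the summands of $W$ is enough, and that the pigeonhole principle supplies it.

Section \ref{method} sets up the notation and explains the idea. Section \ref{theory} states the theorems and compares the proof with earlier ones. Section \ref{discussion} discusses its limitations. Complete proofs are in the appendix.

\section{Methodology}\label{method}

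Section \ref{prelim} records the two textbook facts we use. Section \ref{forest} defines the forest, and Section \ref{blocks} describes the three-block cutting.

\subsection{Preliminary}\label{prelim}

Let $Z_1,\dots,Z_n$ be i.i.d., let $1\le k\le n$, and write $Z_A=(Z_i)_{i\in A}$ for $A\subset\{1,\dots,n\}$. Let $\Phi$ be the standard normal distribution function.

\paragraph{Berry--Esseen inequality.} If $\xi_1,\dots,\xi_m$ are i.i.d.\ with mean $0$ and variance $s^2>0$, then
\begin{equation}\label{BE}
\sup_z\Big|P\Big(\frac{\xi_1+\dots+\xi_m}{s\sqrt m}\le z\Big)-\Phi(z)\Big|\le\frac{\E|\xi_1|^3}{2s^3\sqrt m}.
\end{equation}
The constant $1/2$ is admissible by \cite{KS}. Any other absolute constant would change only our numerical constants.

\paragraph{Hoeffding decomposition \cite[Section 11.4]{Vaart}.} Let $\bar f$ be a symmetric function of $k$ observations with mean $0$ and finite variance. There are centered, pairwise orthogonal random variables $f_A$, $1\le|A|\le k$, such that $f_A$ is a function of $Z_A$ and, for every $k$-set $S$,
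\begin{equation}\label{HD}
\bar f(Z_S)=\sum_{\emptyset\ne A\subset S}f_A,\qquad f_{\{i\}}=\E[\bar f(Z_S)\mid Z_i]\quad(i\in S).
\end{equation}

\subsection{Riemann--Lebesgue Forest}\label{forest}

In regression $Z_i=(\mathbf X_i,Y_i)$. A \emph{Riemann cutting} divides a node by thresholding a feature, and a \emph{Lebesgue cutting} divides it by thresholding $Y$. The trees of \cite{QH} choose at random between the two. For the normal approximation, all that matters is that a tree's prediction at the query point is a measurable function $h(z_1,\dots,z_k;\omega)$, symmetric in the $z_i$, of its subsample and a random seed $\omega$.

Let $S_1,\dots,S_N$ be i.i.d.\ uniform $k$-subsets of $\{1,\dots,n\}$, so that the numbers of times the subsets are drawn are multinomial. Let $\omega_1,\dots,\omega_N$ be i.i.d.\ seeds. The data, subsets and seeds are independent. The forest is
\begin{equation}\label{U}
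U=U_{n,k,N;\omega}=\frac1N\sum_{j=1}^NH_j,\qquad H_j=h(Z_{S_j};\omega_j).
\end{equation}
This is what the algorithm of \cite{QH} computes. Their weighted-sum formula can also be read as attaching one seed to each subset, so that a subset drawn twice produces the same tree twice. Appendix \ref{shared} covers that reading.

\subsection{Three-block cutting}\label{blocks}

Sorting the Hoeffding terms by order gives $\Delta=Q+R$, where $Q$ is a sum over pairs and $R$ contains the higher orders. Each additional order gains a factor $k/n$ in variance, which makes $R$ small enough for Chebyshev's inequality.

To handle $Q$, divide the indices into blocks $I_1,I_2,I_3$ of nearly equal size. Assign each pair $\{i,j\}$ to the first block that it misses:
\[
\begin{array}{c|ccc}
 & j\in I_1 & j\in I_2 & j\in I_3\\ \hline
i\in I_1 & Q_2 & Q_3 & Q_2\\
i\in I_2 & Q_3 & Q_1 & Q_1\\
i\in I_3 & Q_2 & Q_1 & Q_1
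\end{array}
\]
Then $Q=Q_1+Q_2+Q_3$, and $|W-z|\le|Q|$ forces $|W-z|\le3|Q_r|$ for some $r$. Once the observations outside $I_r$ are fixed, this last event asks an i.i.d.\ sum to fall in a fixed interval, and \eqref{BE} bounds its probability.

Separating the terms that involve a given block of the sample is an old device in Fourier proofs for U-statistics, where it serves to bound a characteristic function \cite{CJ,vZ,BJZ}. We have not found the three-block union bound in the literature.

\section{Theoretical analysis of RLF}\label{theory}

We take the two theorems in the order of \cite{QH}, and then compare the proofs.

\subsection{Variance reduction by Lebesgue cuttings}

For an event $B$ let $w(B)=\Var(Y\mid B)P(B)+\Var(Y\mid B^c)P(B^c)$, where a null event contributes $0$. Cutting along $B$ reduces the variance by $\Var(Y)-w(B)$.

\begin{theorem}\label{thm1}
Suppose $\E Y^2<\infty$. For every event $B$ there is $c\in\mathbb R$ with $w(\{Y>c\})\le w(B)$. In particular, an optimal Lebesgue cutting reduces the variance at least as much as an optimal Riemann cutting.
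\end{theorem}

The last sentence is Theorem 3.1 of \cite{QH}. The argument there treats the Riemann partitions as a subfamily of the Lebesgue partitions, which they need not be: the responses $0,2,1$, listed in the order of a feature, admit the Riemann partition $\{0,2\},\{1\}$. The conclusion is nevertheless a classical fact about optimal grouping \cite{Fisher}. Appendix \ref{proof1} proves it by Lloyd's nearest-center argument \cite{Lloyd}, for which we claim no novelty.

\subsection{Convergence rate of the normal approximation}

Write $h$ for $h(Z_1,\dots,Z_k;\omega)$. As in \cite{QH}, put
\[
\theta=\E h,\qquad \zeta_k=\Var h,\qquad g(z)=\E h(z,Z_2,\dots,Z_k;\omega)-\theta,\qquad \zeta_{1,\omega}=\E g(Z_1)^2,
\]
and $\alpha_n=n/N$, $p=N/\binom nk$. We abbreviate
\[
\beta_g=\frac{\E|g(Z_1)|^3}{n^{1/2}\zeta_{1,\omega}^{3/2}},\qquad
\beta_h=\frac{\E|h-\theta|^3}{N^{1/2}\zeta_k^{3/2}},\qquad
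\delta=\Big[\frac kn\Big(\frac{\zeta_k}{k\zeta_{1,\omega}}-1\Big)\Big]^{1/2},\qquad
\kappa=\frac{\E|h-\theta|^4}{\zeta_k^2}.
\]

\begin{theorem}\label{thm2}
Suppose $\E h^4<\infty$ and $\zeta_{1,\omega}>0$. For all $1\le k\le n$ and $N\ge1$,
\begin{equation}\label{main}
\sup_z\bigg|P\bigg(\frac{\sqrt N\,(U-\theta)}{\sqrt{k^2\zeta_{1,\omega}/\alpha_n+\zeta_k}}\le z\bigg)-\Phi(z)\bigg|
\le7\beta_g+12\beta_h+24\delta+5\Big(\frac{\kappa k}{n}\Big)^{1/2}.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{proof2}. Theorem 3.2 of \cite{QH} assumes a uniform bound $K$ on $\E|h-\theta|^{2m}/(\E|h-\theta|^m)^2$ for $m=2,3$. For $0<\eta_0<1/2$, and implicitly $p\le1$, it bounds the left side of \eqref{main} by
\begin{equation}\label{old}
\tilde C\bigg\{\beta_g+\beta_h+\delta+\Big(\frac kn\Big)^{1/3}+N^{-\frac12+\eta_0}
+\Big[\frac{n}{N^{2\eta_0}}\frac{(1-p)\zeta_k}{k^2\zeta_{1,\omega}}\Big]^{1/2}\bigg\}.
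\end{equation}
Since $\kappa\le K$ and $k/n\le1$, inequality \eqref{main} gives \eqref{old} with $\tilde C=\max(24,5\sqrt K)$. Neither the hypothesis for $m=3$ nor the last two terms are needed.

Removing the last term widens the range of the theorem. Its square is $(1-p)N^{1-2\eta_0}$ times the ratio of $\zeta_k/N$ to $k^2\zeta_{1,\omega}/n$. For $p\le1/2$, therefore, \eqref{old} is small only when the subsampling variance $\zeta_k/N$ is negligible. In contrast, suppose that $\kappa$ stays bounded, $N\to\infty$, and $\beta_g$, $\delta$ and $k/n$ tend to $0$. As $\beta_h\le\kappa^{3/4}N^{-1/2}$, inequality \eqref{main} has two consequences.
\begin{enumerate}
\item The statistic in \eqref{main} converges in law to $N(0,1)$, whatever the relative sizes of $n$ and $N$.
\item If also $k^2\zeta_{1,\omega}/(\alpha_n\zeta_k)\to0$, then $\sqrt{N/\zeta_k}\,(U-\theta)$ converges in law to $N(0,1)$.
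\end{enumerate}

\subsection{Complexity of the proof}

Besides \eqref{BE} and \eqref{HD}, the proof in \cite{QH} rests on four ingredients:
\begin{enumerate}
\item the randomized concentration inequality of \cite{CS}, proved by inserting a test function that depends on $\Delta$ into a Stein identity and controlling a truncated random kernel;
\item the leave-one-out estimates of $\Delta$ which that inequality requires;
\item the extension to Bernoulli sampling in \cite{PCM};
\item the passage to multinomial weights, through Bernstein's inequality and a second moment comparison from \cite{GH}.
\end{enumerate}
The shortest route we can assemble from earlier work avoids the last two by conditioning as in \cite{CK}, but it still needs the first two to estimate \eqref{goal}.

Our proof needs none of the four. Its Step 1 is the standard variance computation, in the sharp form found in \cite{PCM,NZL}. Its Step 3 is the conditioning of \cite{CK}. The new part is Step 2, which estimates \eqref{goal} by the union bound of Section \ref{blocks}. All three steps are proved in full below.

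\section{Discussion and Limitation}\label{discussion}

Theorem \ref{thm2} uses nothing about how a tree is grown, so it applies to any subsampled ensemble with a symmetric base learner. Like the theorem of \cite{QH}, it centers the forest at its own mean and says nothing about bias. It also leaves $\beta_g$, $\delta$ and $\kappa$ to be estimated for the learner at hand, and it is informative only when $k/n$ is small.

The short argument has a small cost for complete U-statistics. Our intermediate bound \eqref{complete} has larger constants than the one in \cite{PCM}, and an additional term $k/n$. For the forest, that term is absorbed by the last term of \eqref{main}.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm1}}\label{proof1}

Means minimize squared error, so
\[
w(B)=\min_{m_1,m_2}\E\big[(Y-m_1)^2\mathbf 1_B+(Y-m_2)^2\mathbf 1_{B^c}\big].
\]
Take a minimizing pair and put $c=(m_1+m_2)/2$. On $\{Y>c\}$ the larger of $m_1,m_2$ is nearest to $Y$, and on $\{Y\le c\}$ the smaller is. Hence
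\[
w(B)\ \ge\ \E\min\{(Y-m_1)^2,(Y-m_2)^2\}\ \ge\ w(\{Y>c\}).
\]
For the last assertion, let $B$ be one side of an optimal Riemann cutting. \qed

\subsection{Proof of Theorem \ref{thm2}}\label{proof2}

Shifting and rescaling $h$, we may assume $\theta=0$ and $\zeta_k=1$. Put $\varepsilon=k/n$ and $a=(k^2\zeta_{1,\omega}/n)^{1/2}$, so that $U$ is to be compared with $N(0,a^2+1/N)$. Since $\beta_g\ge n^{-1/2}$, the bound is trivial for $n<8$, and we assume $n\ge8$. Let $\mathcal F=\sigma(Z_1,\dots,Z_n)$.

\paragraph{Step 1: variances.}
For a centered, square integrable, symmetric kernel $f(z_1,\dots,z_k;\omega)$, let
\[
\bar U(f)=\E[f(Z_{S_1};\omega_1)\mid\mathcal F]
\]
be its complete U-statistic. Apply \eqref{HD} to $\bar f=\E_\omega f$. Orthogonality and Jensen's inequality give $\sum_{A\subset S}\E f_A^2\le\E f^2$ for every $k$-set $S$. Averaging \eqref{HD} and this inequality over $S$, we get
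\begin{equation}\label{avg}
\bar U(f)=\sum_A\pi_Af_A,\qquad \sum_A\pi_A\E f_A^2\le\E f^2,\qquad
\pi_A:=P(A\subset S_1)=\prod_{i=0}^{|A|-1}\frac{k-i}{n-i}\le\varepsilon^{|A|}.
\end{equation}
In particular,
\begin{equation}\label{var}
\E\bar U(f)^2=\sum_A\pi_A^2\E f_A^2\le\varepsilon\,\E f^2 .
\end{equation}

Let $V=\bar U(h)$. Write $V/a=W+Q+R$ by collecting the terms with $|A|=1$, $|A|=2$ and $|A|\ge3$. Then $W=(n\zeta_{1,\omega})^{-1/2}\sum_ig(Z_i)$. The singletons contribute $k\zeta_{1,\omega}$ to the second sum in \eqref{avg}, so the other sets contribute at most $1-k\zeta_{1,\omega}=a^2\delta^2/\varepsilon^2$. Using $\pi_A\le\varepsilon^{|A|}$ once more,
\begin{equation}\label{QR}
\E Q^2\le\delta^2,\qquad \E R^2\le\varepsilon\delta^2 .
\end{equation}

\paragraph{Step 2: three blocks.}
Partition $\{1,\dots,n\}$ into $I_1,I_2,I_3$, each of size at least $\lfloor n/3\rfloor\ge n/4$. Let $W_r$ be the part of the sum $W$ indexed by $I_r$. By \eqref{BE}, its distribution function is within $\beta_g$ of that of a normal law with variance at least $1/4$. The density of that law is less than $1$, so
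\begin{equation}\label{interval}
P(|W_r-x|\le t)\le2t+2\beta_g\qquad(x\in\mathbb R,\ t\ge0).
\end{equation}

Every pair $A$ misses some block. Let $Q_r$ collect the terms of $Q$ for which $I_r$ is the first block missed. Then $Q=Q_1+Q_2+Q_3$, and $\E Q_r^2\le\delta^2$ by orthogonality. Conditioning on the observations outside $I_r$ fixes $Q_r$ and $W-W_r$ and leaves the law of $W_r$ unchanged. Thus \eqref{interval} gives
\[
P(|W-z|\le3|Q_r|+\delta)\le2\,\E(3|Q_r|+\delta)+2\beta_g\le8\delta+2\beta_g .
\]

If exactly one of the events $\{V/a\le z\}$ and $\{W\le z\}$ occurs, then $|W-z|\le|Q|+|R|$. In that case either $|W-z|\le3|Q_r|+\delta$ for some $r$, or $|R|>\delta$. The last event has probability at most $\varepsilon$ by \eqref{QR} and Chebyshev's inequality (if $\delta=0$, then $R=0$ almost surely). Adding the four probabilities and applying \eqref{BE} to $W$, we obtain
\begin{equation}\label{complete}
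\sup_z|P(V/a\le z)-\Phi(z)|\le7\beta_g+24\delta+\varepsilon .
\end{equation}

\paragraph{Step 3: finitely many trees.}
Given $\mathcal F$, the predictions $H_1,\dots,H_N$ are i.i.d.\ with mean $V$ and variance $v=1+\bar U(h^2-1)-V^2$. Applying \eqref{var} to $h^2-1$ and to $h$,
\begin{equation}\label{v}
\E|v-1|\le\sqrt{\kappa\varepsilon}+\varepsilon .
\end{equation}
Put $\mu=\E[|H_1|^3\mid\mathcal F]$ and $x=\sqrt N(z-V)$. We claim that
\begin{equation}\label{cond}
|P(U\le z\mid\mathcal F)-\Phi(x)|\le\frac{12\mu}{\sqrt N}+2|v-1| .
\end{equation}
If $v<1/2$, the right side exceeds $1$. Suppose $v\ge1/2$. Since $\E[|H_1-V|^3\mid\mathcal F]\le8\mu$, inequality \eqref{BE} puts $P(U\le z\mid\mathcal F)$ within $8\sqrt2\,\mu/\sqrt N\le12\mu/\sqrt N$ of $\Phi(x/\sqrt v)$. Moreover $|\Phi(x/\sqrt v)-\Phi(x)|\le|v-1|$, because the derivative of $s\mapsto\Phi(x/\sqrt s)$ has absolute value at most $\sup_u|u\Phi'(u)|/(2s)\le1$ for $s\ge1/2$. This proves \eqref{cond}.

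Let $G,G'$ be standard normal variables, independent of each other and of everything else. Then $\E\Phi(x)=P(V+G'/\sqrt N\le z)$. Taking expectations in \eqref{cond} and using \eqref{v},
\[
|P(U\le z)-P(V+G'/\sqrt N\le z)|\le12\beta_h+2\sqrt{\kappa\varepsilon}+2\varepsilon .
\]
Conditioning on $G'$ and using \eqref{complete},
\[
|P(V+G'/\sqrt N\le z)-P(aG+G'/\sqrt N\le z)|\le7\beta_g+24\delta+\varepsilon .
\]
The variable $aG+G'/\sqrt N$ has law $N(0,a^2+1/N)$, and $\varepsilon\le\sqrt{\kappa\varepsilon}$ because $\varepsilon\le1\le\kappa$. Adding the last two displays gives \eqref{main}. \qed

\subsection{One seed for each subset}\label{shared}

Suppose instead that $H_j=h(Z_{S_j};\omega_{S_j})$, with i.i.d.\ seeds $\omega_S$ indexed by the $k$-sets. For $k\ge2$, Theorem \ref{thm2} holds with the same proof, as follows.

Include the seeds in $\mathcal F$, so that the $H_j$ are again conditionally i.i.d., and set $\bar U(f)=\binom nk^{-1}\sum_Sf(Z_S;\omega_S)$. In \eqref{HD}, add $f(Z_S;\omega_S)-\bar f(Z_S)$ to the top term $f_S$. The added variable has mean zero given the data and the other seeds. Hence the terms remain orthogonal, and they now sum to $f(Z_S;\omega_S)$. The singleton terms are unchanged because $k\ge2$, so Step 1 holds. In Step 2, condition on the seeds as well as on the observations outside $I_r$. Step 3 is unchanged.

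For $k=1$, the bound \eqref{old} is itself false under this reading, so no valid case is lost. Take $N=n$ and $h(z;\omega)=z+\omega$, with standard normal data and seeds. Then $p=1$, and \eqref{old} tends to $0$. Let $M_i$ be the number of draws of $\{i\}$. Given these counts, $\sqrt n\,U$ is centered normal with variance $2n^{-1}\sum_iM_i^2$. Now
\[
\sum_iM_i^2=n+2\sum_{j<l}\mathbf 1_{\{S_j=S_l\}},
\]
and the indicators are pairwise independent with mean $1/n$. The conditional variance therefore tends to $4$ in probability. Since $k^2\zeta_{1,\omega}/\alpha_n+\zeta_k=3$, the standardized forest converges in law to $N(0,4/3)$. With a fresh seed for each tree, as in \eqref{U}, Theorem \ref{thm2} does include $k=1$.

\end{document}
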